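# Optimal Last-Iterate Convergence in Games by Hyperparameter Selection Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

LookAhead (LA) runs a base optimizer for $k$ steps and then interpolates, with weight $\alpha$, between the first and the last point. We determine how much the choice of its hyperparameters can accelerate learning in games. We construct a deterministic, problem-independent schedule under which the last iterate of LA has residual $O(1/T)$ after $T$ operator evaluations, on every monotone Lipschitz variational inequality. This order is optimal among deterministic first-order methods, whereas fixed hyperparameters cannot beat $1/\sqrt T$. The base can be projected extragradient, any firmly nonexpansive map, or, without constraints, a two-step LA cycle of gradient descent. We also characterize the linear rates that one schedule can achieve at all frequencies simultaneously. Finally, we show that plain gradient descent is not an adequate base. Frequency-based tuning then gives $O(1/T)$ on all bilinear games, but every schedule with bounded step sizes and at least inverse-polynomial weights has residual $\Omega(1/\sqrt{T\log T})$ on a convex–concave game in at most four variables.

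## 1 Introduction

Monotone *variational inequalities* (VIs) describe the equilibria of convex–concave zero-sum games and of monotone multiplayer games. Their dynamics rotate, which slows down the last iterate. After $T$ operator evaluations, the worst-case residual of extragradient is $\Theta(1/\sqrt T)$ (Golowich et al., 2020; Gorbunov et al., 2022; Cai et al., 2022). The optimal order is $1/T$. It is reached by methods that change the update rule, for instance by pulling every step toward the initial point (Yoon and Ryu, 2021).

*LookAhead* (Zhang et al., 2019; Chavdarova et al., 2021) leaves the base optimizer untouched and only interpolates at the end of each run. Sanyal et al. (2026) ask how its hyperparameters should be chosen to speed it up. They propose to turn the dominant mode of the Jacobian by half a period, so that the interpolation cancels it. The guarantee they state concerns the average iterate and improves a constant factor. This leaves two questions:

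> *(1) Can hyperparameter selection improve the order of convergence of LA on nonlinear games?*
>
> *(2) Does the behavior of a schedule on rotational modes predict its behavior on nonlinear games?*

The first answer is yes, all the way to the optimal order. The second answer is no. In a nonlinear game the modes interact, and an interpolation that cancels one frequency can excite the others. A successful schedule has to control this transfer.

**Contributions.**

1. We give a schedule, *Multiscale LookAhead* (MuLA), with which unmodified LA attains the optimal $O(1/T)$ last-iterate residual on all monotone Lipschitz VIs, including constrained ones (Theorem 1). It uses only the Lipschitz constant and the budget, and it needs no differentiability.
2. We show that one schedule can converge at a linear rate of order $\varphi(\sigma)$ on every game with error-bound constant $\sigma$ if and only if $\int_0^1\varphi(\sigma)\sigma^{-2}\,d\sigma<\infty$. No first-order method with fixed coefficients does better, even on bilinear games (Theorem 2).
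3. We prove that with gradient descent as the base, the acceleration available on bilinear games is impossible on convex–concave games (Theorem 3). By Theorem 1, one more level of LA removes this obstruction.

These results concern orders of convergence. The constant that we obtain in Theorem 1 is absolute but astronomically large, so MuLA is not a practical tuning rule as it stands.

**Related works.** Pethick et al. (2023) viewed LA as a Krasnosel'skiĭ–Mann iteration and proved its global convergence, both with an extragradient base and with two inner gradient steps. We use this viewpoint within each stage of our schedule. Nested LA appears in Chavdarova et al. (2021) and Pushkin and Barba (2021).

The order $1/T$ itself is known for anchored and momentum methods (Lieder, 2021; Kim, 2021; Yoon and Ryu, 2021; Cai et al., 2024). It cannot be improved: in the notation below, every deterministic method has residual at least $LR/(T+1)$ on some biaffine game of large dimension (Yoon and Ryu, 2021). Anchored methods feed the anchor into every step. LA uses each anchor once and then discards it.

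Closest in aim is work on acceleration by step sizes. In convex minimization, step sizes improve the rate of gradient descent (Altschuler and Parrilo, 2025), but predetermined nonnegative ones cannot make it optimal (Ma and Chen, 2026; Ye and Liu, 2026). In games, Shugart and Altschuler (2025) obtain optimal rates for quadratic and for strongly-convex–strongly-concave problems, and the extragradient rate for convex–concave ones. Wu et al. (2026) bring extragradient close to $1/T$ on unconstrained biaffine games and ask whether this extends to monotone VIs. Theorem 1 settles the corresponding question for LA. It makes no claim about extragradient without LA.

## 2 Preliminaries

**Notation.** The set $D\subseteq\mathbb R^d$ is nonempty, closed and convex, with projection $\Pi$ and normal cone $N_D$. The operator $F\colon D\to\mathbb R^d$ is monotone and $L$-Lipschitz.

**Definition 2.1 (VI and residual).** Let $A=F+N_D$. The VI asks for a point of $Z^\star=\{z:0\in A(z)\}$, which we assume nonempty. We write $R=\operatorname{dist}(z_0,Z^\star)$ for the initial point $z_0\in D$, and
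$$\operatorname{res}(z)=\inf\{\|u\|:u\in A(z)\}.$$

Without constraints, $\operatorname{res}(z)=\|F(z)\|$. On a bounded domain, $\operatorname{res}(z)\operatorname{diam}D$ bounds the primal–dual gap at $z$.

The operator $A$ is maximally monotone. Its resolvent $J_\eta=(I+\eta A)^{-1}$ is therefore defined everywhere and firmly nonexpansive (Bauschke and Combettes, 2017). We have $(p-J_\eta p)/\eta\in A(J_\eta p)$, and $p=J_\eta(p+\eta u)$ for $u\in A(p)$. Hence
$$\operatorname{res}(J_\eta p)\le\|p-J_\eta p\|/\eta\le\operatorname{res}(p). \tag{1}$$

**Optimization methods.** Given a base step $B_\eta$, a *cycle* with hyperparameters $(k,\alpha,\eta)$ is
$$z\leftarrow z+\alpha\,(B_\eta^k z-z),\qquad k\ge1,\quad\alpha\in(0,1]. \tag{LA}$$
A *schedule* is a list of cycles fixed in advance. The state of LA between cycles is the single point $z$. We consider four bases.

- **(GD)** Gradient descent: $z\mapsto z-\gamma F(z)$, for $D=\mathbb R^d$.
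- **(EG)** Projected extragradient: $B_\eta z=\Pi\big(z-\eta F(\Pi(z-\eta F(z)))\big)$.
- **(LA2)** One cycle of GD with $k=2$, $\alpha=1/4$ and $\gamma=2\eta$, for $D=\mathbb R^d$. LA over this base is two-level nested LookAhead.
- **(FNE)** A fixed firmly nonexpansive map $B$ on $D=\mathbb R^d$, such as a proximal point or Douglas–Rachford map. Here $A$ denotes the maximally monotone operator with $B=J_1$. We set $L=\eta=1$ and count evaluations of $B$.

**Modes.** On the bilinear game $\min_x\max_y\omega xy$, the eigenvalues of $F$ are $\pm i\omega$. A GD cycle acts on this mode by the multiplier $1-\alpha+\alpha(1-i\gamma\omega)^k$. The next definition replaces the modal decomposition in nonlinear games.

**Definition 2.2 (Slow point).** For $\lambda,r>0$, a point $z$ is *$(\lambda,r)$-slow* if some $p$ satisfies $\operatorname{res}(p)\le r$ and $\|z-p\|\le\lambda r$.

On the bilinear game, the least such $r$ is $\|F(z)\|/(1+\lambda\omega)$. This is the residual seen through a low-pass filter with cutoff $1/\lambda$. The initial point is $(\lambda,R/\lambda)$-slow for every $\lambda$. Our task is to decrease $\lambda$ from about $T/L$ to $1/L$ while $r$ grows by only a constant factor.

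## 3 Multiscale Analysis: LA for Monotone Games

In this section the base is (EG), (LA2) or (FNE). We normalize $L=1$; in general, all step sizes are divided by $L$. We write $B=B_\eta$ and $J=J_\eta$. Full proofs are in Appendix A.

Extragradient need not be nonexpansive, but it stays close to a map that is.

**Lemma 1 (Tracking).** *Let $\eta\le1/8$ and $c=3\eta$ for (EG) and (LA2), and let $c=0$ for (FNE). If $z\in D$ and $\operatorname{res}(p)\le r$, then*

1. $\|Bz-p\|\le\|z-p\|+(1+\sqrt c)\,\eta r$;
2. $\sum_{i<k}\|J^{i+1}z-J^iz\|^2\le(\|z-p\|+\sqrt k\,\eta r)^2$;
3. $\|B^kz-J^kz\|\le\sqrt c\,(\|z-p\|+\sqrt k\,\eta r)$.

The second lemma limits the high frequencies that an interpolation can create.

**Lemma 2 (Averaging).** *Let $\bar q$ be a convex combination of points that have residual at most $a$ and lie within $2\Delta$ of $\bar q$. For every $\theta\in(0,\Delta]$ there is $q'$ with $\|q'-\bar q\|\le\theta$ and $\operatorname{res}(q')\le3a\Delta/\theta$.*

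A single horizon cannot detect a mode that completes whole periods during the cycle. We therefore use $G$ bands of horizons. For a power of two $n\ge2$, put $\tau=n\eta$ and
$$s_g=\max\{1,\;n\,2^{1-2^g}\}\quad(0\le g\le G),\qquad K_g=\{0,s_g,2s_g,\dots,s_{g-1}-s_g\}\quad(1\le g\le G).$$
Let $\mathbb E$ denote the average over a uniform $g\in\{1,\dots,G\}$ and then a uniform $k\in K_g$. Define
$$M=\mathbb E\,J^k,\qquad \mu=\eta\,\mathbb E\,k=\frac{\eta(n-s_G)}{2G}\ge\frac{\tau}{4G}.$$
The map $M$ is nonexpansive, and (1) gives $\|p-Mp\|\le\mu\operatorname{res}(p)$. The next lemma is an almost lossless converse.

**Lemma 3 (Band certificate).** *Let $y\in\mathbb R^d$, $\Lambda>0$, $u=(y-J_\Lambda y)/\Lambda$ and $\psi=\max_{0\le i<s_G}\|J^iy-y\|$. Then*
$$\Big(1-\frac{2G^3\tau}{\Lambda}\Big)\|u\|\le\frac{\|y-My\|}{\mu}+\frac{4G\psi}{\Lambda}.$$

*Interpretation.* The coefficient of $\|y-My\|/\mu$ is exactly one. This is essential, because the schedule passes through about $\log T$ scales. Losing a constant factor at each of them would change the exponent of $T$.

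### 3.1 MuLA pseudocode

> **Algorithm 1: Stage$(\lambda,G)$**, for powers of two $\lambda\ge1$ and $G\ge2^{10}$.
>
> 1. Set $\tau=\lambda G^{-5}$, $\beta=G^{-30}$, $N=G^{46}$.
> 2. Set $\eta=G^{-61}$ (for (FNE), $\eta=1$) and $n=\tau/\eta$.
> 3. If $n<2$, which happens only for (FNE), run one cycle with $k=G^4\lambda^2$ and $\alpha=1$, and stop.
> 4. Repeat the following *sweep* $N$ times: for each $g\le G$ and each nonzero $k\in K_g$, run the cycle $\big(k,\ \beta/(G|K_g|),\ \eta\big)$.

> **Algorithm 2: the MuLA schedule $\mathcal S_m$**, for an integer $m\ge0$.
>
> 1. For $j=0,\dots,m-1$, with $\lambda_j=2^{m-j}$ and $G_j=2^{10+\lfloor j/200\rfloor}$: run $\mathcal S_{\max\{0,\,m-j-1040\}}$, and then run Stage$(2\lambda_j,G_j)$.
> 2. Run one cycle with $k=1$, $\alpha=1$ and $\eta=1/8$ (for (FNE), $\eta=1$).

The recursion only concatenates lists of cycles. It adds no memory and no nesting to (LA).

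### 3.2 MuLA convergence

**Lemma 4 (One stage).** *Stage$(\lambda,G)$ uses at most $G^{103}\lambda$ base steps. If its input is $(\lambda,r)$-slow and has residual at most $2^{2^{G-1}}r$, then its output is $\big(\lambda/4,\,(1+70G^{-2})r\big)$-slow.*

*Proof sketch.* By Lemma 1, a sweep approximates the averaged map $(1-\beta)I+\beta M$. Iterating this map brings $\|y-My\|/\mu$ down to $(1+O(G^{-2}))r$. Lemma 2 shows that little amplitude escapes to frequencies beyond the last band. Lemma 3 then produces a nearby point with residual close to $r$.

**Theorem 1.** *There is an absolute constant $C$ with the following property. For each base (EG), (LA2) and (FNE), each $L>0$ and each budget $T\ge2$, there is an LA schedule that uses at most $T$ evaluations and whose last iterate satisfies*
$$\operatorname{res}(z_{\rm out})\le\frac{C\,L\,R}{T}$$
*on every problem of Section 2, in every dimension. The iterates are Fejér monotone with respect to $Z^\star$.*

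*Proof sketch.* Level $j$ of Algorithm 2 halves $\lambda$. Its recursive call supplies the crude residual bound that Lemma 4 requires. The losses $1+70G_j^{-2}$ have a bounded product, and the costs are dominated by a geometric series.

*Interpretation.* MuLA treats frequencies from low to high. Long cycles remove slow modes and excite faster ones. Shorter and cheaper cycles then remove those, without undoing the earlier progress.

### 3.3 Linear rates at all frequencies

A problem has *error bound* $\sigma\in(0,1]$ if $\operatorname{res}(z)\ge\sigma L\operatorname{dist}(z,Z^\star)$ on $D$. In an unconstrained bilinear game, $\sigma L$ is the lowest nonzero frequency. If $\sigma$ is known, repeating the schedule of Theorem 1 reduces the distance to $\varepsilon R$ in $O(\sigma^{-1}\log(1/\varepsilon))$ evaluations. We now describe what is possible when $\sigma$ is unknown.

Let $\varphi\colon(0,1]\to[0,1]$ be nondecreasing. A method has *profile* $\varphi$ on a class of problems if there are $C_1,c_1>0$ such that its output $z_T$ after $T$ evaluations satisfies
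$$\operatorname{dist}(z_T,Z^\star)\le C_1e^{-c_1T\varphi(\sigma)}R$$
for all $T$, all $\sigma$, and all problems in the class with error bound $\sigma$. The output of LA is the result of its last completed cycle. A method has *fixed coefficients* if, for linear $F$, its output is $P_T(F)z_0$. Here $P_T$ is a real polynomial of degree at most $T$, independent of $F$, with $P_T(0)=1$.

**Theorem 2.** *For either base (EG) or (LA2), the following are equivalent.*

1. *$\int_0^1\varphi(\sigma)\,\sigma^{-2}\,d\sigma<\infty$.*
2. *One infinite LA schedule has profile $\varphi$ on all problems of Section 2.*
3. *Some method with fixed coefficients has profile $\varphi$ on the games $\min_x\max_y\sigma Lxy$.*

*Interpretation.* Without estimating any frequency, LA achieves the profile $\sigma/\log^2(e/\sigma)$. No method with fixed coefficients achieves the profile $\sigma$.

## 4 Limits of Modal Tuning: Gradient Descent Case Study

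We now take GD as the base, which is the setting of Sanyal et al. (2026). The proofs are in Appendix B.

**Theorem 3.** *Consider LA with base (GD).*

1. *For $T\ge13$, there is a schedule with at most $T$ evaluations, $\gamma=1/L$ and $\alpha\in\{1/4,1/2\}$ such that $\|F(z_{\rm out})\|\le52LR/T$ on every unconstrained bilinear game.*
2. *Let $T\ge2$, $\Gamma\ge1$ and $\alpha_{\min}\in(0,1]$. Take any schedule with at most $T$ evaluations, step sizes in $(0,\Gamma/L]$ and weights in $[\alpha_{\min},1]$. There are a convex–concave game in at most four variables with $L$-Lipschitz gradient, and an initial point with $R>0$, such that*
$$\|F(z_{\rm out})\|\ge\frac{c_0\,LR}{\Gamma\sqrt{T\log(T/\alpha_{\min})}},$$
*where $c_0>0$ is an absolute constant.*

*Proof sketch.* In part 1, doubling the horizon cancels one octave at a time. For part 2, run the schedule in a constant field and record how far each cycle reaches beyond all earlier cycles. If these advances are always small, a potential argument shows that a slow rotation survives. If one advance is large, we place a small trigger in the newly reached region. It starts a rotation that GD amplifies, and a one-sided coupling transfers the amplitude to a coordinate that the remaining cycles cannot bring back.

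*Interpretation.* In a bilinear game, growth of a fast mode can be repaired later. In a nonlinear game, it can move into a slow direction first. A schedule tuned on rotational modes alone can therefore be optimal there and fail on a nonlinear game.

## 5 Discussion

Hyperparameter selection makes LookAhead an order-optimal method for monotone games when its base damps rotations at the scale of one step. Two levels of LA over gradient descent suffice. One level does not, within the range of hyperparameters covered by Theorem 3.

Three limitations remain. First, our proof gives $C\le2^{1048}$, and finding a schedule with a moderate constant is open. Second, Theorem 1 bounds the residual at the end of the schedule. Concatenating $\mathcal S_0,\mathcal S_1,\dots$ removes the need to know $T$, but we make no claim about residuals in the middle of a block. Third, Theorem 3 degrades when step sizes are very large or weights are exponentially small.

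## A Missing Proofs of Section 3

### A.1 Proof of Lemma 1

We first show that for $z\in D$ and every $w$,
$$\|Bz-Jw\|^2\le\|z-w\|^2+c\,\|Jw-w\|^2. \tag{2}$$
For (FNE) this is nonexpansiveness. For the other bases we use the hybrid proximal extragradient viewpoint (Monteiro and Svaiter, 2010). Write $z^+=Bz=z-\eta v$. We find $\tilde z$ and $\epsilon$ such that
$$\langle v-u,\tilde z-q\rangle\ge-\epsilon\ \text{ whenever }u\in A(q),\qquad\|z^+-\tilde z\|^2+2\eta\epsilon\le\rho\,\|\tilde z-z\|^2, \tag{3}$$
where $\rho=\eta^2+2\eta$.

*Base (EG).* Let $\tilde z=\Pi(z-\eta F(z))$. The vector $\nu=z-\eta F(\tilde z)-z^+$ lies in $N_D(z^+)$, and $v=F(\tilde z)+\nu/\eta$. Monotonicity of $F$ and the normal cone inequalities at $z^+$ and $q$ give the first part of (3), with $\eta\epsilon=\langle\nu,z^+-\tilde z\rangle$. Since $\langle z-\eta F(z)-\tilde z,\,z^+-\tilde z\rangle\le0$,
$$\|z^+-\tilde z\|^2+2\eta\epsilon\le2\eta\langle F(z)-F(\tilde z),z^+-\tilde z\rangle-\|z^+-\tilde z\|^2\le\eta^2\|\tilde z-z\|^2.$$

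*Base (LA2).* Let $z_1=z-2\eta F(z)$ and $\tilde z=(z+z_1)/2$. Then $v=(F(z)+F(z_1))/2$. Averaging the monotonicity inequalities at $z$ and $z_1$ gives
$$\langle v-u,\tilde z-q\rangle\ge-\tfrac14\langle F(z_1)-F(z),z_1-z\rangle\ge-\|\tilde z-z\|^2.$$
Also $\|z^+-\tilde z\|=\frac\eta2\|F(z_1)-F(z)\|\le\eta\|\tilde z-z\|$. So (3) holds with $\epsilon=\|\tilde z-z\|^2$.

Now write $w^+=Jw=w-\eta u$ with $u\in A(w^+)$. Put $a=z-\tilde z$ and $b=w-w^+$. Expanding the squares and using (3),
$$\begin{aligned}\|z^+-w^+\|^2-\|z-w\|^2&=\|z^+-\tilde z\|^2-\|a-b\|^2-2\eta\langle v-u,\tilde z-w^+\rangle\\&\le\rho\|a\|^2-\|a-b\|^2\le\frac{\rho}{1-\rho}\|b\|^2.\end{aligned}$$
For $\eta\le1/8$ we have $\rho/(1-\rho)\le3\eta$, which proves (2).

Part 1 follows from (2) with $w=p$, together with (1). For part 2, firm nonexpansiveness and telescoping give
$$\sum_{i<k}\big\|(J^iz-J^{i+1}z)-(J^ip-J^{i+1}p)\big\|^2\le\|z-p\|^2.$$
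By (1), each $\|J^ip-J^{i+1}p\|$ is at most $\eta r$, so Minkowski's inequality proves part 2. For part 3, apply (2) to the pairs $(B^iz,J^iz)$, sum over $i<k$, and use part 2. ∎

By part 1 and convexity of the norm, a cycle increases the distance to $p$ by at most $(1+\sqrt c)\,\alpha k\eta r$. For all three bases, $1+\sqrt c\le2$ and $(1+\sqrt c)\eta\le1$. Therefore:

> **(Drift)** A schedule with at most $\ell$ base steps maps $(\lambda,r)$-slow points to $(\lambda+\ell,r)$-slow points.

Taking $p\in Z^\star$ and $r=0$ in the same estimate proves Fejér monotonicity.

### A.2 Proof of Lemma 2

The argument is a form of the transportation and Brøndsted–Rockafellar estimates for monotone operators (Burachik et al., 1999). We may assume $a>0$, since $Z^\star$ is convex.

Write $\bar q=\sum_i w_iq_i$, with $u_i\in A(q_i)$ and $\|u_i\|\le a$. Let $\kappa=\theta^2/(3a\Delta)$, $q'=J_\kappa\bar q$ and $x=\|\bar q-q'\|$. Since $(\bar q-q')/\kappa\in A(q')$, monotonicity gives
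$$\frac{x^2}{\kappa}\le\sum_iw_i\langle u_i,q_i-q'\rangle\le a(2\Delta+x).$$
If $x>\theta$, then $(2\Delta+x)/(3\Delta)\le x/\theta$, so $x^2\le\theta x$, a contradiction. Hence $x\le\theta$ and $\operatorname{res}(q')\le x/\kappa\le3a\Delta/\theta$. ∎

### A.3 Proof of Lemma 3

Put $y_i=J^iy$, $p'=J_\Lambda y$ and $V=\mathbb E\|y_k-y\|^2$. Since $u\in A(p')$ and $(y_i-y_{i+1})/\eta\in A(y_{i+1})$,
$$\|y_{i+1}-p'\|^2\le\|y_i-p'\|^2-2\eta\langle u,y_{i+1}-p'\rangle.$$
Sum over $i<k$ and substitute $y_i-p'=(y_i-y)+\Lambda u$. This gives
$$\|y_k-y\|^2+2\Lambda\langle u,y_k-y\rangle\le-2\Lambda k\eta\|u\|^2+2\eta\|u\|\sum_{i=1}^k\|y_i-y\|.$$
Every horizon is less than $n$. Applying $\mathbb E$, we obtain
$$V+2\Lambda\mu\|u\|^2\le2\Lambda\|u\|\,\|y-My\|+2\tau\|u\|\cdot\frac1n\sum_{i<n}\|y_i-y\|. \tag{4}$$

Nonexpansiveness implies $\|y_{a+b}-y\|\le\|y_a-y\|+\|y_b-y\|$. Every integer $i\in[0,n)$ has a unique expansion $i=k_1+\dots+k_G+i'$ with $k_g\in K_g$ and $0\le i'<s_G$. If $i$ is uniform, then each $k_g$ is uniform on $K_g$. Hence
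$$\frac1n\sum_{i<n}\|y_i-y\|\le G\,\mathbb E\|y_k-y\|+\psi\le G\sqrt V+\psi.$$
Insert this in (4) and use $2\tau G\|u\|\sqrt V\le V+\tau^2G^2\|u\|^2$. The terms $V$ cancel, leaving
$$2\Lambda\mu\|u\|^2\le2\Lambda\|u\|\,\|y-My\|+\tau^2G^2\|u\|^2+2\tau\psi\|u\|.$$
If $u\ne0$, divide by $2\Lambda\mu\|u\|$ and use $\tau/\mu\le4G$. If $u=0$, the claim is trivial. ∎

### A.4 Proof of Lemma 4

Let $z^0$ be the input, and let $p$ satisfy $\operatorname{res}(p)\le r$ and $\|z^0-p\|\le\lambda r$.

Suppose first that $n<2$, so that $B=J_1$ and $\lambda\le G^5$. The cost is $k=G^4\lambda^2\le G^9\lambda$. The step lengths $\|J^{i+1}z^0-J^iz^0\|$ are nonincreasing. By (1) and Lemma 1(2), the output has residual at most $r+\lambda r/\sqrt k=(1+G^{-2})r$, which suffices. From now on, $n\ge2$.

**Cost.** If $s_{g-1}=1$, then $K_g=\{0\}$. Otherwise the elements of $K_g$ sum to at most $s_{g-1}^2/(2s_g)\le n$. The stage therefore uses at most $NGn\le G^{103}\lambda$ base steps.

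**Setup.** Let $z^i$ be the LA iterate after $i$ sweeps. Define
$$U=(1-\beta)I+\beta M,\qquad y^i=U^iz^0,\qquad\Delta=3G^{11}\lambda r.$$
The weights of a sweep sum to at most $\beta$, every horizon satisfies $k\eta\le\tau$, and $N\beta\tau=G^{11}\lambda$. By Lemma 1(1), every cycle starts within $(1+2G^{11})\lambda r$ of $p$, and its base steps stay within $\Delta$ of $p$. Likewise, (1) gives $\|y^i-p\|\le(1+G^{11})\lambda r$ for $i\le N$.

**Step 1: a sweep approximates $U$.** Consider a sweep that starts at $z$. A cycle of weight $\alpha$ moves the iterate by at most $2\alpha\Delta$. So every cycle of the sweep starts at a point $z'$ with $\|z'-z\|\le2\beta\Delta$. Since $\sqrt c\le\beta$, Lemma 1(3) gives
$$\|(B^kz'-z')-(J^kz-z)\|\le\beta\Delta+2\|z'-z\|\le5\beta\Delta.$$
Multiply by the weights and sum. The sweep ends within $5\beta^2\Delta$ of $Uz$. Since $U$ is nonexpansive,
$$\|z^N-y^N\|\le5N\beta^2\Delta=15G^{-3}\lambda r\le G^{-2}\lambda r. \tag{5}$$

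**Step 2: the displacement of $M$ becomes small.** Let $p^i=U^ip$ and $Q=I-M$. Nonexpansiveness of $M$ gives
$$\|y^{i+1}-p^{i+1}\|^2\le\|y^i-p^i\|^2-\beta(1-\beta)\|Qy^i-Qp^i\|^2.$$
Since $N\beta=G^{16}$, some $i<N$ has $\|Qy^i-Qp^i\|\le\sqrt2\,G^{-8}\lambda r$. Both $\|Qy^i\|$ and $\|Qp^i\|$ are nonincreasing in $i$, because $U=I-\beta Q$ is nonexpansive. Moreover $\|Qp\|\le\mu r$ and $\lambda\le4G^6\mu$. Hence
$$\|y^N-My^N\|\le(1+6G^{-2})\,\mu r. \tag{6}$$

**Step 3: little escapes beyond the last band.** Put $\theta=\lambda r/(NG^3)$ and $a_i=(9G^{60})^i\,2^{2^{G-1}}r$. For $i\le N$ we construct $q^i$ with
$$\|q^i-y^i\|\le i\theta,\qquad\operatorname{res}(q^i)\le a_i.$$
Take $q^0=z^0$. Given $q^i$, the point $Uq^i$ is a convex combination of the points $J^kq^i$ with $0\le k<n$. By (1), these have residual at most $a_i$ and lie within $(3+G^{11})\lambda r\le\Delta$ of $p$. Lemma 2 provides $q^{i+1}$ within $\theta$ of $Uq^i$, with residual at most $3a_i\Delta/\theta=a_{i+1}$. Since $\|Uq^i-y^{i+1}\|\le i\theta$, the induction is complete.

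For $G\ge2^{10}$ we have $N\log_2(9G^{60})\le G^{47}\le2^{G-1}-1$. Thus $a_N\le2^{2^G-1}r$. Either $s_G=1$ or $s_G\eta=\tau2^{1-2^G}$, and in both cases $(s_G-1)\eta a_N\le\tau r$. Consequently
$$\psi:=\max_{i<s_G}\|J^iy^N-y^N\|\le2N\theta+\tau r\le3G^{-3}\lambda r. \tag{7}$$

**Step 4: the new reference point.** Apply Lemma 3 with $y=y^N$ and $\Lambda=\lambda/4$. By (6) and (7),
$$(1-8G^{-2})\|u\|\le(1+54G^{-2})r,$$
so $\|u\|\le(1+63G^{-2})r$. The point $p'=J_\Lambda y^N$ has residual at most $\|u\|$. By (5),
$$\|z^N-p'\|\le\tfrac\lambda4\|u\|+G^{-2}\lambda r\le\tfrac\lambda4(1+67G^{-2})r.$$
This proves the lemma. ∎

### A.5 Proof of Theorem 1

We prove the following statement by induction on $m$.

> $(\ast)$ The schedule $\mathcal S_m$ uses at most $2^{m+1040}$ base steps. It maps every $(2^m,r)$-slow point of $D$ to a point with residual at most $50r$.

**The final cycle.** Let $z$ be $(1,r)$-slow, with reference point $p$. Lemma 1(1) gives $\|Bz-p\|\le2r$, and hence $\|Bz-z\|\le3r$. We claim that $\operatorname{res}(Bz)\le25r$.

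- For (FNE), $\operatorname{res}(Bz)\le\|z-Bz\|\le3r$.
- For (LA2), $\|F(Bz)\|\le\|F(p)\|+\|Bz-p\|\le3r$.
- For (EG) with $\eta=1/8$, the extrapolated point satisfies $\|\tilde z-Bz\|\le\frac18\|z-\tilde z\|$, so $\|\tilde z-Bz\|\le\frac17\|z-Bz\|$. The vector $8(z-Bz)+F(Bz)-F(\tilde z)$ lies in $A(Bz)$ and has norm at most $25r$.

In particular, $(\ast)$ holds for $m=0$.

**The levels.** Let $m\ge1$, $r_0=r$ and $r_{j+1}=(1+70G_j^{-2})r_j$. Since $\sum_j70G_j^{-2}<0.02$, every $r_j$ is at most $2r$. We show that the iterate before level $j$ is $(\lambda_j,r_j)$-slow. This holds for $j=0$.

Assume it for $j$, and let $i=\max\{0,m-j-1040\}<m$. Since $\lambda_j\le2^{1040}\,2^i$, the iterate is also $(2^i,2^{1040}r_j)$-slow. By $(\ast)$, the call to $\mathcal S_i$ leaves a residual of at most
$$50\cdot2^{1040}r_j\le2^{2^{G_j-1}}r_j.$$
This call uses at most $\lambda_j$ base steps: by $(\ast)$ if $i>0$, and because $\mathcal S_0$ is a single step otherwise. By (Drift), its output is $(2\lambda_j,r_j)$-slow. Lemma 4 now shows that the output of the level is $(\lambda_j/2,r_{j+1})$-slow.

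After the last level the iterate is $(1,2r)$-slow, and the final cycle gives residual at most $50r$. The number of base steps is at most
$$1+\sum_{j<m}\lambda_j(1+2G_j^{103})\le2^m\Big(3+2^{1031}\sum_{j\ge0}2^{-97j/200}\Big)\le2^{m+1040}.$$
This proves $(\ast)$.

**Conclusion.** If $R=0$, the iterate never moves. Otherwise take $m=\max\{0,\lfloor\log_2T\rfloor-1041\}$. A base step uses at most two evaluations, so $\mathcal S_m$ uses at most $T$. The point $z_0$ is $(2^m,2^{-m}R)$-slow, and $2^m\ge2^{-1042}T$. Hence $\operatorname{res}(z_{\rm out})\le2^{1048}R/T$. Fejér monotonicity was shown in Section A.1. ∎

### A.6 Proof of Theorem 2

**1 ⇒ 2.** Let $\varphi_m=\varphi(\min\{1,200\cdot2^{-m}\})$. Since $\varphi$ is nondecreasing, the integral condition gives $\sum_m2^m\varphi_m<\infty$. In epoch $\ell=0,1,\dots$, run $\mathcal S_m$ exactly $\lfloor2^\ell\varphi_m\rfloor$ times for each $m$. By $(\ast)$, epochs $0$ to $\ell$ use at most $C_\varphi2^\ell$ evaluations in total, for some constant $C_\varphi$. (The case $\varphi\equiv0$ is trivial.)

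Given $\sigma$, let $m$ be the least integer with $2^m\ge100/\sigma$. Then $\varphi_m\ge\varphi(\sigma)$. By $(\ast)$ and the error bound, each run of $\mathcal S_m$ at least halves the distance to $Z^\star$, and no cycle increases that distance. If $T\ge C_\varphi$, then an epoch with $2^\ell\ge T/(2C_\varphi)$ is complete after $T$ evaluations. Therefore
$$\operatorname{dist}(z_T,Z^\star)\le2^{\,1-T\varphi(\sigma)/(2C_\varphi)}R.$$
For $T<C_\varphi$, the same bound follows from Fejér monotonicity.

**2 ⇒ 3.** On unconstrained problems, an LA schedule with either base has fixed coefficients.

**3 ⇒ 1.** We use the classical logarithmic integral argument. The profile gives $|P_T(\pm i\sigma)|\le C_1e^{-c_1T\varphi(\sigma)}$ for $\sigma\in(0,1]$, and we may take $C_1\ge1$.

The function $q(s)=e^{iTs}P_T(i\sin s)$ is a polynomial of degree at most $2T$ in $e^{is}$. It is bounded by $C_1$ on the real line, and hence on the upper half-plane. Since $q(0)=1$, Bernstein's inequality gives $|q(iy)|\ge1/2$ for $y=1/(4C_1T)$. Poisson's inequality for $\log|q|$ then yields
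$$-\log2\le\log C_1-\frac{c_1Ty}{\pi}\int_0^{\pi/2}\frac{\varphi(\sin s)}{s^2+y^2}\,ds.$$
The product $Ty$ does not depend on $T$. Letting $T\to\infty$, we obtain $\int_0^{\pi/2}\varphi(\sin s)\,s^{-2}\,ds<\infty$, which is equivalent to statement 1. ∎

## B Missing Proofs of Section 4

### B.1 Proof of Theorem 3, part 1

Let $L=1$, and let $n$ be the largest power of two with $13n\le T$. The operator is skew-symmetric, so it suffices to treat each eigenvalue $i\omega$ with $|\omega|\le1$. Put $\zeta=1-i\omega$.

Run the cycles with $\alpha=1/2$ and $k=1,2,4,\dots,n/2$. The product of their multipliers is $\frac1n\sum_{j<n}\zeta^j$. After multiplication by $i\omega$ it equals $(1-\zeta^n)/n$, whose modulus is at most $2e^{n\omega^2/2}/n$.

Then run $6n$ cycles with $k=2$ and $\alpha=1/4$. The multiplier of each has squared modulus $1-\omega^2/4+\omega^4/16\le1-3\omega^2/16$. Together they contribute a factor of at most $e^{-n\omega^2/2}$. The schedule uses fewer than $13n$ evaluations, and its residual is at most $2R/n\le52R/T$. ∎

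### B.2 Proof of Theorem 3, part 2

It suffices to treat step sizes $\gamma_t\le1$ and to construct a $6$-Lipschitz instance. The general case follows by applying this to the step sizes $\gamma_tL/(6\Gamma)$ and multiplying the resulting operator by $L/(6\Gamma)$.

Let $X=100\log(T/\alpha_{\min})$. For the cycles $t=1,2,\dots$, define
$$\ell_t=k_t\gamma_t,\qquad\theta_t=\sum_{s<t}\alpha_s\ell_s,\qquad E_t=\max\{E_{t-1},\,\theta_t+\ell_t\},\qquad d_t=E_t-E_{t-1},$$
with $E_0=0$. In a constant field of unit speed, cycle $t$ starts at position $\theta_t$ and reaches $d_t$ beyond all earlier cycles. Note that $\theta_t\le E_{t-1}$, $d_t\le\ell_t$ and $E_t\le T$.

**Case 1: $\gamma_td_t\le X$ for all $t$.** If $d_t>0$, then $E_t-\theta_t=\ell_t$. So for every $t$,
$$(E_t-\theta_t)^2-(E_{t-1}-\theta_t)^2\le2\ell_td_t\le2Xk_t.$$
Since $E_t-\theta_t\ge\ell_t\ge\theta_{t+1}-\theta_t$, we also have
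$$(E_t-\theta_t)^2-(E_t-\theta_{t+1})^2\ge\alpha_t\ell_t^2.$$
Telescoping gives $\sum_t\alpha_t\ell_t^2\le2XT$.

Take the game $\omega xy$ with $\omega=(12XT)^{-1/2}$. We have
$$\operatorname{Re}(1-i\gamma_t\omega)^{k_t}\ge1-3\ell_t^2\omega^2.$$
Indeed, the left side is at least $\cos(\ell_t\omega)$ if $\ell_t\omega\le1$, and it is always at least $-e^{T\omega^2/2}\ge-2$. The multiplier of cycle $t$ thus has modulus at least $1-3\alpha_t\ell_t^2\omega^2$. The product of these moduli is at least $1-6XT\omega^2=1/2$. Hence $\|F(z_{\rm out})\|\ge\omega R/2$, as required.

**Case 2: $\gamma_td_t>X$ for some $t$.** Write $k,\alpha,\gamma$ for the hyperparameters of this cycle. Then $\gamma^2\ge1/T$. Let $j_0\ge0$ be the least integer such that $\xi:=\theta_t+j_0\gamma\ge E_{t-1}$. We have $\xi\le T$ and
$$k-j_0=\lfloor d_t/\gamma\rfloor\ge X/\gamma^2-1.$$

Let $H_h$ be the convex function with $H_h(0)=0$ and $H_h'(v)=\min\{h,\max\{v,0\}\}$. Huber-type functions, and the transfer of an overshoot to a fresh coordinate, are also used in lower bounds for gradient descent (Ma and Chen, 2026; Ye and Liu, 2026).

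*The trigger.* Put $\delta=\gamma^2/100$ and
$$f_0(x,a,b)=ab+H_1(T+1-x)+H_\delta(x+a-\xi).$$
The minimizing player controls $(x,a)$ and the maximizing player controls $b$. Start at the origin, and write $s=H_\delta'(x+a-\xi)\in[0,\delta]$.

The coordinate $x$ increases at speed at most one. So $x\le T$ at every query, and its speed is exactly $1-s>0$. Index the queries of cycle $t$ by $j=0,\dots,k-1$. At all queries of the run up to and including $j_0$, we have $x\le\xi$ and $a=b=s=0$. At the queries $j>j_0$ of this cycle, $x\ge\xi+\gamma$.

Let $\zeta_j=a_j+i(b_j+\delta)$. Then $|\zeta_{j_0+1}|=\delta$ and
$$\zeta_{j+1}=(1+i\gamma)\zeta_j+\gamma(\delta-s_j).$$
Let $j>j_0$. If $|\zeta_j|\le\gamma/2$, then $s_j=\delta$. Otherwise $\gamma\delta\le\gamma^2|\zeta_j|/50$. Since $|1+i\gamma|\ge1+\gamma^2/3$, in both cases
$$|\zeta_{j+1}|\ge(1+\gamma^2/4)|\zeta_j|\ge e^{\gamma^2/5}|\zeta_j|.$$
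It follows that $|\zeta_{k-2}|\ge\delta e^{(X-4)/5}$. The update $a_{k-1}=a_{k-2}-\gamma(b_{k-2}+s_{k-2})$ gives
$$|\zeta_{k-2}|\le\frac3\gamma\max\{|a_{k-2}|,|a_{k-1}|\}+\delta.$$
The choice of $X$ ensures $e^{(X-4)/5}\ge1+900T^5/\alpha$. Together with $\gamma^2\ge1/T$, this yields
$$\max\{|a_{k-2}|,|a_{k-1}|\}\ge TW,\qquad W:=\frac{3T^2}{\alpha\gamma}.$$

*The transfer.* There are at most $T$ queries. So at some query of cycle $t$, the value $|a|$ exceeds its maximum $a_\star$ over all earlier queries by at least $W$. Let $\varsigma$ be the sign of $a$ at that query. Add a minimizing variable $w$, starting at $0$, and set
$$f=f_0+H_T(w)+\tfrac12\max\{0,\ \varsigma a-w-a_\star\}^2.$$
This function is convex in $(x,a,w)$ and linear in $b$, and its gradient is $6$-Lipschitz. The point $(x,a,w,b)=(T+1-\delta,0,0,-\delta)$ is a saddle point and the origin is not. Hence $0<R\le T+1$.

The new terms have zero gradient at all queries before the selected one, so the run is unchanged up to that query. The step taken there makes $w\ge\gamma W$. Every GD step decreases $w$ by at most $T$. After the interpolation of cycle $t$ we thus have $w\ge\alpha\gamma W-T^2=2T^2$, and at the end of the schedule $w\ge T^2\ge T$.

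If $\varsigma a-w-a_\star\le0$ at the output, then $\partial_wf=T$. Otherwise $|\partial_bf|=|a|\ge w\ge T$. In both cases $\|F(z_{\rm out})\|\ge T\ge2R/3$, which is stronger than the claimed bound. ∎
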